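# Optimal Noise Injection for Nesterov Sampling: Fifth Order and a Matching Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

Hessian-Free High-Resolution (HFHR) sampling adds Gaussian noise to a momentum recursion with step size $h$ and gradient-correction coefficient $\alpha$. Heavy ball has $\alpha=0$ and Nesterov's method has $\alpha\approx h$. Known noise injections come with bias bounds $O(h)$ or $O(h^2)$. We determine the best order attainable by any stationary Gaussian noise of bounded memory, in $W_2$ distance, over smooth strongly log-concave targets in fixed dimension. The optimal bias is $h^2$ when $\alpha\ll h$, $\alpha^2h^2$ when $\alpha\gg h$, and $h^5$ when $\alpha$ is proportional to $h$. Upper and lower bounds match up to factors $h^{o(1)}$. In particular, changing only the noise turns Nesterov's method into a fifth-order sampler with one gradient per step. No such noise takes it beyond order five, or takes heavy ball beyond order two.

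## 1 Introduction

Momentum optimizers become samplers when noise is added to them. For the heavy-ball method (Polyak, 1964), this produces the standard splitting integrators of underdamped Langevin dynamics (ULD). Nesterov's method for strongly convex functions (NAG-SC) differs from heavy ball by a gradient correction that disappears in the limit of zero step size (Shi et al., 2022). Li, Zha and Tao (2022), hereafter LZT, asked how noise should enter NAG-SC at a finite step size $h$. Their HFHR method frees the coefficient $\alpha$ of the correction from its Nesterov value $\alpha\approx h$ and pairs it with white noise in the position. They prove a bias bound $O(h)$, which suggests that a good $\alpha$ saves about a factor of two in iterations.

Later bounds also give the correction no advantage in the order of accuracy. Lv et al. (2026) sharpen the analysis of HFHR Monte Carlo, and their optimized complexity bound has the same leading order as that of ULD. The closest work is Sharma (2026), who drives Nesterov's recursion with a two-term moving average of Gaussians and proves a bias $O(h^2)$ for smooth observables. Heavy-ball splittings already have that order (Leimkuhler et al., 2016). The use of correlated noise to cancel bias goes back to Leimkuhler and Matthews (2013), who obtained second order for overdamped Langevin dynamics; see also Leimkuhler et al. (2014). Their BAOAB scheme reaches fourth order in the high-friction limit. At fixed friction, third order is available from integrators with additional gradient evaluations (Scott et al., 2025).

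This paper keeps the deterministic recursion fixed and optimizes over the noise. We allow every stationary Gaussian sequence of bounded memory, with any dependence on $h$. The outcome is as follows.

| Correction | Example | Optimal bias |
|---|---|---|
| $\alpha/h\to0$ | heavy ball, BAOAB | $h^2$ |
| $\alpha/h\to\ell\in(0,\infty)$ | NAG-SC, with $\ell=1$ | $h^5$ |
| $\alpha/h\to\infty$ | HFHR with fixed $\alpha$ | $\alpha^2h^2$ |

The gradient correction is therefore worth three orders of accuracy, and the full gain occurs only at Nesterov's scaling.

The construction gives iteration complexity $\tilde O(\epsilon^{-1/5})$, compared with $\tilde O(\epsilon^{-1})$ in LZT. We assume more smoothness than they do, and our constants depend on the dimension and the condition number. Samplers with rejection steps can achieve polylogarithmic dependence on $1/\epsilon$ (e.g., Chen et al., 2026). They lie outside the question studied here, which is how well an optimizer can sample through additive noise alone.

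Sections 2 and 3 set up the problem, and Section 4 constructs the noise. Section 5 contains the two main contributions: a theorem that transfers accuracy from Gaussian to general targets (Thm. 5.1), and the order barrier (Thm. 5.4). Section 6 gives an explicit filter for NAG-SC. All proofs are in the appendices.

## 2 Background: Noisy Momentum Recursions

The target is $d\mu\propto e^{-f(q)}dq$ on $\mathbb R^d$. With $c=1-\gamma h$, consider
$$
\begin{aligned}
p_{k+1}&=cp_k-h\nabla f(q_k)+\zeta_k^p,\\
q_{k+1}&=q_k+hp_{k+1}-\alpha h\nabla f(q_k)+\zeta_k^q .
\end{aligned}\tag{1}
$$
Without noise, this is the recursion from which LZT derive HFHR dynamics. For $\alpha=h/c$ it is exactly NAG-SC with momentum $c$ and learning rate $h^2/c$. For $\alpha=0$ it is heavy ball. Eliminating $p$ gives
$$
q_{k+1}=q_k+c(q_k-q_{k-1})-h^2\nabla f(q_k)-\alpha h\big(\nabla f(q_k)-c\nabla f(q_{k-1})\big)+\zeta_k,\tag{2}
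$$
where $\zeta_k=h\zeta_k^p+\zeta_k^q-c\zeta_{k-1}^q$.

Many samplers take this form at the points where they evaluate the gradient, after their parameters are changed by factors $1+O(h)$. Examples are BAOAB and OBABO (see Bou-Rabee, 2026), Algorithm 1 of LZT, and the sampler of Sharma (2026).

## 3 Notations and Conditions

Fix $d\ge1$, $0<m<L$ and $B>0$.

**Assumption 3.1.** The potential lies in the class $\mathcal F$ of $C^{11}$ functions with $\nabla f(0)=0$ and $mI\preceq\nabla^2f\preceq LI$, whose partial derivatives of orders $3,\dots,11$ are bounded by $B$. The friction $\gamma$ lies in a fixed compact subset of $(\sqrt L,\infty)$, and $\alpha$ lies in a fixed interval $[0,\bar\alpha]$. Both may depend on $h$.

LZT also require $\gamma^2>L$. Throughout, $h$ is sufficiently small, and the constants $C,\kappa>0$ are independent of $h$ and of $f\in\mathcal F$. We write
$$
\delta^2=h^2+\alpha h,\qquad a=\alpha h/\delta^2,\qquad b=h^2/\delta^2,
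$$
so that $a+b=1$ and $h^2\le\delta^2\le Ch$.

A *noise of memory $M$* is a centered stationary Gaussian sequence $(\zeta_k^p,\zeta_k^q)$ whose terms are independent at lags greater than $M$. Its covariance is otherwise arbitrary. By Lemma D.1, (1) then has a unique stationary solution, and we denote the law of its position by $\mu_h$. The optimal bias is
$$
\mathcal E_M(h)=\inf_{\text{noise of memory }M}\ \sup_{f\in\mathcal F}\ W_2(\mu_h,\mu).
$$
When $\alpha/h\to\ell\in[0,\infty]$ as $h\to0$, set
$$
\varepsilon_\star=\begin{cases}h^2,&\ell=0,\\ h^5,&0<\ell<\infty,\\ \alpha^2h^2,&\ell=\infty.\end{cases}
$$

## 4 The Construction of the Noise

We pass both noises of HFHR dynamics through the same moving average.

**Algorithm 1 (Filtered HFHR).** Given real weights $w_0,\dots,w_M$ and independent $\omega_k\sim N(0,I_{2d})$ for $k\ge-M$, repeat
$$
\begin{aligned}
(\xi_k,\eta_k)&=\textstyle\sum_{i=0}^Mw_i\,\omega_{k-i},\\
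p_{k+1}&=cp_k-h\nabla f(q_k)+\sqrt{2\gamma h}\,\xi_k,\\
q_{k+1}&=q_k+hp_{k+1}-\alpha h\nabla f(q_k)+\sqrt{2\alpha h}\,\eta_k .
\end{aligned}
$$

The filter has spectrum
$$
T(\theta)=\Big|\sum_jw_je^{ij\theta}\Big|^2=\sum_{|n|\le M}T_ne^{in\theta}.
$$
By the Fejér–Riesz theorem, every nonnegative even trigonometric polynomial of degree at most $M$ arises this way. One can think of $T$ as a frequency-dependent temperature, as in the thermostats of Ceriotti et al. (2009).

We call the filter *admissible* if $T(\theta)=\sin\theta/\theta+O(\theta^6)$ at zero, that is,
$$
\sum T_n=1,\qquad\sum n^2T_n=\tfrac13,\qquad\sum n^4T_n=\tfrac15.\tag{3}
$$
The reason for this choice is the fluctuation–dissipation relation (Kubo, 1966), by which the response to a force equals minus the derivative of the covariance. With white noise, (1) satisfies this relation with a central difference in place of the derivative. The factor $\sin\theta/\theta$ restores the derivative.

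Two more conditions come from the potential $\lambda q^2/2$ in dimension one. Put
$$
A=\begin{pmatrix}1-\delta^2\lambda&ch\\-h\lambda&c\end{pmatrix},\qquad
\mathsf R_j=A^{j-1}\begin{pmatrix}\delta^2\\h\end{pmatrix},\qquad R_j=e_1^\top\mathsf R_j\quad(j\ge1).
$$
By Lemma D.3, the stationary variance of $q_k$ is $v(\lambda)=\sum_nT_nV^{\rm w}_{|n|}$, where
$$
V_0^{\rm w}=\frac1{\lambda(1-\vartheta\delta^2\lambda)},\qquad V_1^{\rm w}=\frac2\lambda-V_0^{\rm w},\qquad V_{j+1}^{\rm w}=V_{j-1}^{\rm w}-2R_j,\tag{4}
$$
and $\vartheta=\frac a2+\frac b{2(1+c)}$. Expanding in $\lambda$ gives
$$
v(\lambda)=\frac1\lambda+v_0+v_1\lambda+O(\delta^6),\qquad v_0=O(\delta^2),\quad v_1=O(\delta^4).\tag{5}
$$
The coefficients $v_0$ and $v_1$ are explicit linear functions of $T$.

**Theorem 4.1.** *Let $\alpha/h\to\ell\in[0,\infty]$. There is $M_0=M_0(\ell)$ such that, for all small $h$, there is an admissible filter of memory $M_0$, with weights bounded uniformly in $h$, for which*

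1. *$v_0=0$ if $\ell>0$, and*
2. *$v_0=v_1=0$ if $0<\ell<\infty$.*

## 5 Theoretical Analysis of the Optimal Noise

### 5.1 Accuracy of the Filtered Algorithm

Once the filter is admissible, two Gaussian coefficients control the bias on the whole class.

**Theorem 5.1.** *Under Assumption 3.1, run Algorithm 1 from a point $(q_0,p_0)$ with an admissible filter. Then, for all small $h$ and all $k$,*
$$
W_2(\mathrm{Law}(q_k),\mu)\le Ce^{-\kappa hk}(1+|q_0|+|p_0|)+C\Big(|v_0|+|v_1|+\frac{\delta^6}h\Big).
$$
*The constants depend on the filter only through $M$ and a bound on its weights.*

The proof constructs an almost invariant density, as in weak backward error analysis (Debussche and Faou, 2012; Abdulle et al., 2014), but it avoids enumerating order conditions. Each derivative of $f$ comes with a factor $\delta$, so a product of two third derivatives costs $\delta^6$. All larger errors are affine in the derivatives of order three and higher. They can therefore be detected on Gaussians and their first-order perturbations, where everything is computable.

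Theorems 4.1 and 5.1, together with (5), give the following.

**Corollary 5.2.** *If $\alpha/h\to\ell$ and $M\ge M_0(\ell)$, then $\mathcal E_M(h)\le C\varepsilon_\star$. In particular, NAG-SC with the noise of Theorem 4.1 reaches $W_2$ error $\epsilon$ after $O(\epsilon^{-1/5}\log(1/\epsilon))$ gradient evaluations.*

**Remark 5.3.** If $f$ is a sum of one-dimensional potentials from $\mathcal F$ in some orthonormal basis, the algorithm decouples in that basis. The bias is then at most $C\sqrt d\,h^5$ with $C$ independent of $d$, and the complexity is $\tilde O(d^{1/10}\epsilon^{-1/5})$. We do not track the dimension for general $f$.

### 5.2 The Order Barrier

**Theorem 5.4.** *Under Assumption 3.1, let $\alpha/h\to\ell\in[0,\infty]$. For every $M$ and every $\varrho>0$,*
$$
\mathcal E_M(h)\ge h^{\varrho}\,\varepsilon_\star\qquad\text{for all sufficiently small }h.
$$
*This holds in every dimension, including $d=1$.*

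The theorem covers all noises of memory $M$. They need not be admissible, have the form of Algorithm 1, or depend regularly on $h$.

**Remark 5.5.** Take $\alpha=h^\beta$. The optimal order is $2+2\beta$ for $0\le\beta<1$, is $5$ at $\beta=1$, and is $2$ for $\beta>1$. It jumps at Nesterov's scaling from both sides. The fixed $\alpha$ of LZT and the heavy-ball value $\alpha=0$ both have optimal order two.

**Remark 5.6.** The barriers at two and five both come from positivity. Passing order two requires removing position variance of order $h^2$ at frequencies comparable to $1/h$. A noisy heavy ball has too little variance there to remove. The gradient correction dissipates at those frequencies, so it must be balanced by extra noise, and part of that noise can be withheld.

Withholding it leaves fast and slow fluctuations at different temperatures. A cubic term in $f$ couples them and produces an error of order $h^5$. The conditions needed at lower orders force its coefficient to equal the strictly positive expression (21).

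## 6 A Case Study: An Explicit Filter for NAG-SC

Let $\alpha=h/c$ and $s=\sin^2(\theta/2)$. Since $\sin\theta/\theta=1-\frac23s-\frac4{45}s^2+O(s^3)$, the polynomial
$$
T=(1-s)^{14}\Big(1+\frac{40}3s+\frac{4301}{45}s^2+y_1s^3+y_2s^4\Big)
$$
satisfies (3) for all $y_1,y_2$. Choose these two numbers by solving the linear equations $v_0=v_1=0$.

By (9), (10) and the beta integral, the equations converge as $h\to0$ to a system equivalent to
$$
\frac{y_1}{320}+\frac{y_2}{2176}=\frac{15499}{1350}-\frac7{6\varpi},\qquad
\frac{y_1}{30}+\frac{y_2}{320}=\frac{1579}{45}+\frac{49}{180\varpi},
$$
where $\varpi=4^{-14}\binom{28}{14}$. Its solution is $(y_1,y_2)\approx(987,1283)$. Both numbers are positive, so $T\ge0$ for small $h$. Memory $M=18$ therefore suffices for fifth order. The weights depend only on $\gamma h$ and are computed once.

## 7 Conclusion and Discussion

For Gaussian noise of bounded memory, the optimal sampling order is five for Nesterov's recursion and two for heavy ball. Several questions remain open here.

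(i) The lower bound concerns the law of the points where the gradient is evaluated, with $M$ fixed. It does not cover postprocessed outputs, non-Gaussian noise, or memory growing as $h\to0$.

(ii) The condition $\gamma^2>L$ is used only for contraction. It includes the textbook tuning $\gamma\approx2\sqrt m$ when $L<4m$. Smaller friction would need another ergodicity argument.

(iii) The results are asymptotic in $h$, and we report no simulations. The step sizes at which fifth order becomes visible remain to be determined.

## A Additional Notations

Let $\sigma=4\sin^2(\theta/2)$. Even trigonometric polynomials are polynomials in $\sigma$. Integrals in $\theta$ are averages over $[-\pi,\pi]$.

**Modes.** We have $A=I+hN+O(h^2)$, where $N=\begin{pmatrix}-\alpha\lambda&1\\-\lambda&-\gamma\end{pmatrix}$. For $\lambda\in[m,L]$, the matrix $N$ ranges over a compact set of matrices with spectrum in the open left half-plane. Hence $A^t=e^{t\log A}$ is defined for real $t$.

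A *mode* is a function $F(t)=e_1^\top A^t\mathbf x$, with norm $\|F\|=|\mathbf x|$. It satisfies
$$
|F^{(n)}(t)|\le C_n\|F\|h^ne^{-\kappa ht}\quad(t\ge-1),\qquad \|F\|\le C_J\sup_{j\ge J}|F(j)|.\tag{6}
$$
The second bound follows by compactness, because $e_1^\top e^{tN}\mathbf x\equiv0$ forces $\mathbf x=0$.

The sequence $R_j$ extends to a mode $R(t)$ of norm $O(h)$. Since $(I-A)e_1=\lambda\mathsf R_1$, we have $\sum_jR_j=1/\lambda$. In the coordinates $(q/\delta,p)$, with $x=\delta^2\lambda$, the matrix $A$ and the vector $\mathsf R_1$ become
$$
\tilde A=\begin{pmatrix}1-x&c\sqrt b\\-x\sqrt b&c\end{pmatrix},\qquad\tilde{\mathsf R}_1=\delta\begin{pmatrix}1\\\sqrt b\end{pmatrix}.\tag{7}
$$
A function of $x$ is *regular* if it is holomorphic and bounded on a disc around $0$, with radius and bound independent of $h$.

**Perturbations.** For any given noise in dimension one, let $X_k$ be the stationary position for the potential $\lambda q^2/2$. Put $V_j=\mathbb EX_0X_j$ and $v=V_0$. For $f'=\lambda q+\epsilon u'$, variation of constants gives
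$$
q_k=X_k-\epsilon\sum_{j\ge1}R_j\,u'(q_{k-j}).\tag{8}
$$
Taking $u'=q$ shows that $v'(\lambda)=-2\sum_{j\ge1}R_jV_j$.

**Summation.** With $\Delta F(t)=F(t+1)-F(t)$, Gregory's operator is
$$
\mathcal GF(J)=\sum_{n=0}^5\frac{(-\Delta)^nF(J)}{n+1}.
$$
It is a fixed linear combination of $F(J),\dots,F(J+5)$ whose coefficients sum to one.

**Local polynomials.** Algorithm 1 is a Markov chain on $z_k=(q_k,y_k)$, where $y_k=(p_k,\omega_{k-1},\dots,\omega_{k-M})$. Let $P_f$ be its kernel and $\pi_f$ its invariant law.

Let $\Gamma$ be the stationary Gaussian law of $y_k$ when $f=0$. Under $\Gamma$, each coordinate of $p$ has variance $\frac2{1+c}\sum T_nc^{|n|}\to1$, and its covariance with the $\omega$'s is $O(\sqrt h)$. Thus $\Gamma\to N(0,I)$. Put $\Pi_f=e^{-f(q)}dq\,\Gamma(dy)$, without normalization.

Give $\partial^\beta f$ weight $|\beta|$, give $y$ weight zero, and add weights in products. A *local polynomial* $D[f]$ is a polynomial in $y$ and the variables $\delta^{|\beta|}\partial^\beta f(q)$, $|\beta|\ge1$, whose monomials have weight at most five. Its degree and coefficients must be bounded uniformly in $h$.

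## B Proofs for the Filtered Algorithm

### B.1 Proof of Theorem 4.1

The polynomial $T^\circ=1-\sigma/6-\sigma^2/180$ satisfies (3) and is at least $11/45$. This settles $\ell=0$.

By (4) and (7), $v_0/\delta^2$ and $v_1/\delta^4$ are linear in $T$, with coefficients continuous in $(a,b,c)$. We evaluate them at $c=1$. With $k_j=a+bj$,
$$
R_j/\delta^2=k_j-x\sum_{0<i<j}k_ik_{j-i}+O(x^2).
$$
Substitution in (4) verifies that $V_n^{\rm w}/\delta^2=1/x+\phi_0(n)+x\phi_1(n)+O(x^2)$, where
$$
\begin{aligned}
\phi_0(n)&=\vartheta-an-\tfrac b2n^2,\\
\phi_1(n)&=\vartheta^2-\big(a^2+\tfrac{ab}3\big)n+\big(\tfrac{a^2}2-\tfrac{ab}2-\tfrac{b^2}6\big)n^2+\tfrac{ab}3n^3+\tfrac{b^2}{24}n^4.
\end{aligned}
$$
Put $t_i=\sum|n|^iT_n$. Using (3), we obtain at $c=1$
$$
\frac{v_0}{\delta^2}=\frac a2+\frac b{12}-at_1,\qquad
\frac{v_1}{\delta^4}=a\frac{v_0}{\delta^2}+\frac{ab}3(t_3-t_1)+\frac{11b^2}{720}-\frac{a^2}{12}.\tag{9}
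$$
The second central difference of $|n|$ is $2\cdot\mathbf 1_{n=0}$, and that of $|n|^3-|n|$ is $6|n|$. Summation by parts therefore gives
$$
t_1=-2\int\frac{T-1}\sigma,\qquad t_3-t_1=12\int\frac{T-1+\sigma/6}{\sigma^2}.\tag{10}
$$

Consider $T=T^\circ+\Theta$, where $\Theta$ is a polynomial divisible by $\sigma^3$ with $|\Theta|\le1/10$. Every such $T$ is admissible and strictly positive. The attainable pairs $(\int\Theta/\sigma,\int\Theta/\sigma^2)$ form a convex symmetric subset of $\mathbb R^2$.

This subset is the whole plane. Otherwise some nonzero combination $\int\Theta\,(s_1/\sigma+s_2/\sigma^2)$ would be bounded on it. But by the Weierstrass theorem, polynomials divisible by $\sigma^3$ approximate every continuous even function vanishing near zero, in the norm $\sup|\Theta|/\sigma^3$. Since $\int|s_1/\sigma+s_2/\sigma^2|=\infty$, the combination is unbounded.

We may thus prescribe $(t_1,t_3)$ freely. At the limiting values of $(a,b)$, we make the first expression in (9) vanish if $a>0$, and both if $ab>0$. Finally, adding multiples of $\sigma^3$ and $\sigma^4$ changes the two integrals through the invertible matrix $\begin{pmatrix}6&20\\2&6\end{pmatrix}$. A correction of size $o(1)$ therefore solves the equations exactly for small $h$ and keeps $T$ positive. The weights are bounded because $\sum w_i^2=T_0$. ∎

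### B.2 Proof of Theorem 5.1

Let $f_0$ be a fixed quadratic with Hessian $H$, where $mI\prec H\prec LI$. A dot denotes the derivative at $\epsilon=0$ along $f_0+\epsilon u$.

For linear functionals on polynomials in $z$, write $\nu\approx\nu'$ if they differ by $O(\delta^6)$ on each fixed polynomial. This relation is preserved by multiplication by a fixed polynomial. It is also preserved by $P_{f_0}$ and, for polynomial $u$, by $\dot P$. Indeed, these operators map a fixed polynomial to one of bounded degree with bounded coefficients.

**Step 1: Gaussian targets.** The chain decouples in an eigenbasis of $H$, and its stationary position has covariance $v(H)$. Define
$$
\Psi(\lambda)=\int_0^\lambda\Big(v(s)-\frac1s\Big)ds,\qquad
Z=e^{-\frac12\operatorname{tr}\Psi(H)}\int e^{-f_0},\qquad\nu_{f_0}=Z\pi_{f_0}.
$$
This normalization is chosen so that $\dot Z=-Z\pi_{f_0}(u)$ whenever $u$ has degree at most two.

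Put $g=\delta\nabla f_0(q)$. We claim that
$$
\nu_{f_0}=\Phi(y,g,\delta^2H)\,\Pi_{f_0},\tag{11}
$$
where $\log\Phi$ has degree at most two in $(y,g)$. Its coefficients are analytic in $\delta^2H$, uniformly in $h$, and $\Phi(y,0,0)=1$.

It suffices to check this in one eigendirection, with the minimum of $f_0$ placed at zero. Lemma D.3(ii) gives $\lambda v=1+x\cdot(\text{regular})$, so $q^2/v-\lambda q^2=g^2\cdot(\text{regular})$. By the same lemma, given $q$, the vector $y$ has mean $g\cdot(\text{regular})$ and covariance $\operatorname{Cov}\Gamma+x\cdot(\text{regular})$. Finally, $\Psi=x\cdot(\text{regular})$. These facts prove (11).

**Step 2: First-order perturbations.** Write $\pi=\pi_{f_0}$, $\nu=\nu_{f_0}$ and $\mathsf V_j=\operatorname{Cov}(z_j,q_0)$. Extend $\mathsf R_j$ to dimension $d$ by substituting $H$ for $\lambda$, and pad it with zeros in the $\omega$ coordinates. Define
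$$
\dot\nu_u(\psi)=-Z\sum_{j\ge1}\mathbb E\big[\nabla\psi(z_0)^\top\mathsf R_j\nabla u(q_{-j})\big]-\pi(u)\,\nu(\psi).
$$
Shifting the index $j$ gives the linearized stationarity equation
$$
\dot\nu_uP_{f_0}+\nu\dot P=\dot\nu_u.\tag{12}
$$
If $u$ has degree at most two, differentiating the linear recursion shows that $\dot\nu_u$ is the derivative of $\nu_{f_0+\epsilon u}$.

Take $u=e^{\mathbf k\cdot q}$ and $\psi=e^{\mathbf l\cdot z}$, with complex $\mathbf k,\mathbf l$ in bounded sets. The $j$-th expectation equals
$$
\pi(\psi)\pi(u)\,(\mathbf l^\top\mathsf R_j\mathbf k)\,e^{\mathbf l^\top\mathsf V_j\mathbf k}.
$$
For $j\ge M$, Lemma D.3(iii) lets us replace $\mathsf R_j$ by $-\mathsf V'(j)$ at a total cost $O(h^6)$. Apply Lemma D.2 to $t\mapsto e^{\mathbf l^\top\mathsf V(t)\mathbf k}$. Its value at infinity cancels the term $\pi(u)\nu(\psi)$, and we obtain
$$
\dot\nu_u(\psi)=-\nu(\psi u)\,\mathcal B+O(h^6),\qquad
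\mathcal B=\sum_{1\le j<M}(\mathbf l^\top\mathsf R_j\mathbf k)\,\mathsf E(j)+\mathcal G\mathsf E(M),\tag{13}
$$
where $\mathsf E(j)=e^{\mathbf l^\top(\mathsf V_j-\mathsf V_0)\mathbf k}$.

Now view $\nu(\psi u)$ as the Laplace transform of $u\nu$ in the variable $\mathbf l$. Multiplying it by $\mathsf E(j)$ translates the density by $(\mathsf V_j-\mathsf V_0)\mathbf k$. Multiplying it by $\mathbf l^\top\mathsf R_j\mathbf k$ differentiates the density along $-\mathsf R_j\mathbf k$. By (7) and Lemma D.3(ii), in the coordinates $(q/\delta,y)$ both vectors are regular functions of $\delta^2H$ applied to $\delta\mathbf k$.

A translation $q\mapsto q+\delta s$ changes $f_0$ by $g\cdot s+\frac12s^\top\delta^2Hs$, changes $g$ by $\delta^2Hs$, and multiplies $u$ by $e^{\delta\mathbf k\cdot s}$. So by (11), $-\nu(\psi u)\mathcal B$ is the transform of a measure
$$
u\sum_\beta Q_\beta(y,g,\delta^2H)\,(\delta\mathbf k)^\beta\ \Pi_{f_0}.
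$$
Each $Q_\beta$ is $\Phi$ times a polynomial in $(y,g)$, with coefficients uniformly analytic in $\delta^2H$. Extracting Taylor coefficients in $(\mathbf k,\mathbf l)$ by Cauchy's formula yields, for every polynomial $u$,
$$
\dot\nu_u\approx\sum_\beta Q_\beta\,\delta^{|\beta|}\partial^\beta u\ \Pi_{f_0}.\tag{14}
$$

**Step 3: A candidate for general $f$.** Let $\rho[f]$ be the part of weight at most five of
$$
\Phi+\sum_{|\beta|\ge3}Q_\beta\,\delta^{|\beta|}\partial^\beta f,
$$
with $\Phi$ and $Q_\beta$ evaluated at $(y,\delta\nabla f,\delta^2\nabla^2f)$. This is a local polynomial whose weight-zero part is $1$. Put $\tilde\nu_f=\rho[f]\Pi_f$. We claim that
$$
\tilde\nu_{f_0}\approx\nu_{f_0},\qquad\dot{\tilde\nu}\approx\dot\nu_u\quad\text{for every polynomial }u.\tag{15}
$$
Truncating $\Phi$, its first variation, or $\delta^{|\beta|}Q_\beta$ costs at most $C\delta^6(1+|z|)^Ce^{C\delta|z|^2}$. Hence (11) gives the first relation, and also the second when $u$ has degree at most two.

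For general $u$, both $\dot{\tilde\nu}$ and the right side of (14) are differential operators applied to $u$. Their coefficients of order at least three agree up to truncation, by construction. Testing successively on $u=1$, $u=q_i$ and $u=q_iq_j$ shows that the remaining coefficients agree in the sense of $\approx$. This proves (15).

**Step 4: The candidate is almost invariant.** By (12) and (15), the defect $\tilde\nu_fP_f-\tilde\nu_f$ and its first variation are both $\approx0$ at every $f_0$. Lemma D.4 represents the defect by a local polynomial $D$ and a remainder. Lemma D.5, with $\varepsilon=\delta^6$, then shows that $D$ is as small as the remainder. Thus, for every $f\in\mathcal F$,
$$
\Big|\frac{d(\tilde\nu_fP_f-\tilde\nu_f)}{d\Pi_f}\Big|\le C\delta^6(1+|z|)^Ce^{C\delta|z|^2}.\tag{16}
$$

**Step 5: Its position marginal is accurate.** Put $\varepsilon=|v_0|+|v_1|+\delta^6$. Since $v(H)=H^{-1}+O(\varepsilon)$ and $\Psi(H)=O(\varepsilon)$, the position moments of $\nu_{f_0}$ are those of $e^{-f_0}dq$ up to $O(\varepsilon)$.

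Next take $\mathbf l$ supported on the position coordinates, and diagonalize $H$. For bounded $j$, both $R_j$ and $V_j-V_0$ are $\delta^2$ times a regular function. Therefore
$$
\mathcal B=1+\sum_i\mathcal B_1(\lambda_i)\,\mathbf l_i\mathbf k_i+\mathcal B_2\,(\mathbf l\cdot\mathbf k)^2+O(\delta^6),
$$
with the same coefficients as in dimension one. There, with $s=\mathbf l\mathbf k$, (13) reads
$$
\sum_{j\ge1}R_j\,s\,e^{sV_j}=e^{sv}\mathcal B-1+O(h^6).
$$
Comparing the coefficients of $s$ and $s^2$ gives, up to $O(\delta^6)$,
$$
\frac1\lambda=v+\mathcal B_1,\qquad-\frac{v'}2=\frac{v^2}2+v\mathcal B_1+\mathcal B_2.
$$
By (5) and its derivative, $\mathcal B_1$ and $\mathcal B_2$ are $O(\varepsilon)$. So $\mathcal B=1+O(\varepsilon)$, and (13) gives
$$
\dot\nu_u(\psi)=-\int\psi u\,e^{-f_0}dq+O(\varepsilon)
$$
for polynomials $\psi(q)$ and $u(q)$. The main term is the first variation of $\int\psi e^{-f}$. By (15), Lemma D.5 applies to the local polynomial $\int\rho\,d\Gamma-1$, and
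$$
\Big|\int\rho[f]\,d\Gamma-1\Big|\le C\varepsilon(1+|q|)^C\qquad(f\in\mathcal F).\tag{17}
$$

**Step 6: Passing to $W_2$.** Replace $\rho$ by $\max(\rho,\frac12)$ and normalize, obtaining a probability measure $\hat\nu$. The change in $\rho$ is at most $2^5|\rho-1|^6\le C\delta^6(1+|z|)^C$. So (17) persists, and (16) persists by formula (22).

We use the inequality of Peyre (2018): for probability measures $\nu,\nu'$ on Euclidean space,
$$
W_2(\nu,\nu')\le2\sup\Big\{\int\varphi\,d(\nu-\nu'):\int|\nabla\varphi|^2d\nu\le1\Big\}.
$$
We have $\hat\nu\ge\frac13\,\mu\otimes\Gamma$, and $\mu\otimes\Gamma$ satisfies a uniform Poincaré inequality by strong log-concavity. Thus (16) gives $W_2(\hat\nu,\hat\nu P_f)\le C\delta^6$. In the same way, (17) puts the position marginal of $\hat\nu$ within $C\varepsilon$ of $\mu$. By Lemma D.1,
$$
W_2(\hat\nu,\pi_f)\le\sum_{k\ge0}W_2(\hat\nu P_f^k,\hat\nu P_f^{k+1})\le C\delta^6/h.
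$$
Hence $W_2(\mu_h,\mu)\le C(\varepsilon+\delta^6/h)$, and $\pi_f$ has bounded second moments. Coupling the algorithm with its stationary version gives the transient term. ∎

## C Proof of the Order Barrier

We prove Theorem 5.4. It suffices to take $d=1$, since in higher dimension we may use separable potentials and project onto one coordinate.

Suppose that, along a sequence $h\to0$, there are noises of memory $M$ with
$$
\sup_{f\in\mathcal F}W_2(\mu_h,\mu)\le h^\varrho\varepsilon_\star.
$$
Pass to a subsequence along which $\alpha$ and $\gamma$ converge. In all three regimes, $h^6=o(\varepsilon_\star)$ and $\varepsilon_\star=O(\delta^2)$. Fix $\lambda\in(m,L)$.

### C.1 Accuracy Forces Perturbative Identities

The quadratic potential gives $v=1/\lambda+o(\varepsilon_\star)$, so $X_0$ has bounded moments.

For $n\ge2$, choose $\chi\in C_c^\infty$ equal to a positive multiple of $q^n$ near zero, and set
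$$
f_s'(q)=\lambda q+s^{-1}\chi(sq),\qquad|s|\le1.
$$
Take $\chi$ small enough that $f_s\in\mathcal F$ and $\|\chi'\|_\infty\sum|R_j|\le\frac12$. The perturbation is smooth in $(s,q)$, with derivatives of polynomial growth.

The Picard iteration for (8) contracts in every $L^p$. After differentiating it any number of times in $s$, the highest derivative still enters with a factor at most $\frac12$. The other terms involve only lower derivatives. By induction, all $s$-derivatives of $q_0$ are bounded in every $L^p$, uniformly in $h$.

Consequently, the error in any fixed moment is a function of $s$ that is $O(h^\varrho\varepsilon_\star)$ and has bounded derivatives of all orders. The interpolation inequality
$$
\|\varphi^{(i)}\|_\infty\le C\|\varphi\|_\infty^{1-i/N}\|\varphi\|_{C^N}^{i/N},
$$
with $N$ large, shows that each of its Taylor coefficients at $s=0$ is $o(\varepsilon_\star)$. Thus, for the formal perturbation $f'=\lambda q+\epsilon q^n$, each coefficient in $\epsilon$ of each stationary moment matches the Gibbs value up to $o(\varepsilon_\star)$. For $n=1$, use $f_s'=(\lambda+s)q$ with small $s$. In particular, $v'$ and $v''$ match the derivatives of $1/\lambda$ up to $o(\varepsilon_\star)$.

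At first order, we obtain
$$
\sum_{j\ge1}R_j\,\mathbb E[\psi'(X_0)u'(X_{-j})]=\operatorname{Cov}(\psi(X_0),u(X_0))+o(\varepsilon_\star)
$$
for polynomials $\psi,u$ of bounded degree and coefficients. For linear $u$ this follows directly from $\sum R_j=1/\lambda$.

Let $\psi=u$ be the monic Hermite polynomial of degree $n$ for variance $v$. The identity becomes $\sum_jR_j\,nV_j^{n-1}=v^n+o(\varepsilon_\star)$. Hence, for polynomials $\phi$ of bounded degree and coefficients,
$$
\sum_{j\ge1}R_j\,\phi'(V_j)=\phi(v)-\phi(0)+o(\varepsilon_\star).\tag{18}
$$

### C.2 The Fluctuation–Dissipation Relation Is Necessary

Put $J=M+1$. Since the noise has memory $M$, there is a mode $V(t)$ with $V_j=V(j)$ for $j\ge J$. Its norm is bounded, by (6) and $|V_j|\le v$. Define the mode
$$
E(t)=V(t)-\int_t^\infty R,\qquad\text{so that}\qquad R=E'-V'.
$$
We claim that $\|E\|=o(\varepsilon_\star)$.

Suppose not. Along a subsequence, $\varepsilon_\star/\|E\|$ is bounded and
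$$
V(t/h)\to\bar V(t),\qquad h^{-1}R(t/h)\to\bar R(t),\qquad E(t/h)/\|E\|\to\bar E(t)\not\equiv0.
$$
The limits are analytic and decay exponentially. Write $\bar v=1/\lambda$. In the limit, (18) says
$$
\int_0^\infty\bar R\,\phi'(\bar V)\,dt=\phi(\bar v)-\phi(0)
$$
for all polynomials, and hence for all $C^1$ functions $\phi$. Therefore $\max\bar V=\bar v$.

Cauchy–Schwarz gives $|V_{j+i}-V_j|^2\le2v(v-V_i)$. If $\bar V(t_0)=\bar v$ for some $t_0>0$, this inequality makes $\bar V$ periodic, contradicting its decay. So $\bar V(0)=\bar v>\bar V(t)$ for all $t>0$. It follows that $X_J-X_0$ and $X_{J+1}-X_0$ tend to zero in $L^2$. By stationarity so does $X_1-X_0$, and thus $V_j\to\bar v$ for every fixed $j$.

Now apply (18) to $\phi(s)=\psi(s)\prod_{j=0}^{J+5}(s-V_j)^2$, with $\psi$ any fixed polynomial. The terms with $j<J$ vanish, as do $\phi(v)$ and $\mathcal G[\phi\circ V](J)$. Lemma D.2 leaves
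$$
\sum_{j\ge J}E'(j)\,\phi'(V(j))=o(\varepsilon_\star).
$$
Divide by $\|E\|$ and pass to the limit. Then $\int\bar E'\,\phi'(\bar V)\,dt=0$ whenever $\phi'$ is a polynomial divisible by $(s-\bar v)^{2J+11}$.

So the image of the signed measure $\bar E'dt$ under $\bar V$ is concentrated at $\bar v$. Values slightly below $\bar v$ are taken exactly once, on an initial interval where the analytic function $\bar V$ strictly decreases. Hence $\bar E'=0$ on that interval. Analyticity and decay give $\bar E\equiv0$, a contradiction. The claim is proved.

### C.3 Short Lags and the Case $\ell=0$

From now on, $a$ and $b$ denote their limits. Set
$$
\tau=\frac a2+\frac b{12},\qquad W(t)=\frac b2t^2+at-\tau .
$$
By (7), $R(t)/\delta^2\to a+bt=W'(t)$ locally uniformly. Lemma D.2 and C.2 give $1/\lambda=\sum R_j=\mathcal GV(1)+o(\varepsilon_\star)$. Also $\mathcal GW(1)=0$. Together these yield
$$
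V(t)-v=-\delta^2\big(W(t)+o(1)\big)\qquad\text{for bounded }t.
$$
Define $r_j$ by $V_j=V(|j|)-\delta^2r_j$, and let $\hat r(\theta)=\sum_jr_je^{ij\theta}$. The sequence $r$ is even and vanishes for $|j|\ge J$. Taking $t=0$ above shows that $r_0\to\tau$.

For a mode $F$, put $\hat F(\theta)=\sum_{j\in\mathbb Z}F(|j|)e^{ij\theta}$, and let $F_2$ be its second central difference. Then
$$
\sigma\hat F=F(-1)-F(1)-\hat F_2,\qquad\|F_2\|\le Ch^2\|F\|,\qquad|\hat F|\le C\|F\|/h.
$$
For fixed $\theta\ne0$, these relations give $\hat F=O(h\|F\|)$. Applying that bound to $F_2$ gives $\sigma\hat F=F(-1)-F(1)+O(h^3\|F\|)$. The spectral density $S=\hat V-\delta^2\hat r$ of $X$ therefore satisfies
$$
0\le\frac{S(\theta)}{\delta^2}=\frac{2a}\sigma-\hat r(\theta)+o(1).\tag{19}
$$

The $r_j$ are bounded. Otherwise a normalized limit of $\hat r$ would be a nonzero, nonpositive trigonometric polynomial with mean zero. Pass to a subsequence along which they converge.

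If $\ell=0$, then $a=0$ and $b=1$. By (19), the limit of $\hat r$ is nonpositive, yet its mean is $\tau=1/12$. This contradiction proves the case $\ell=0$.

### C.4 Moment Conditions and the Case $\ell=\infty$

Assume $\ell>0$, so that $\varepsilon_\star=O(\delta^4)$. Let $N_i=\lim\sum_{j\in\mathbb Z}|j|^ir_j$. We show that
$$
N_0=\frac a3,\qquad bN_1=\frac{a^2}{12}-\frac{11b^2}{720},\qquad\text{and}\qquad N_2=-\frac a{45}\ \text{ if }\ell<\infty.\tag{20}
$$

**Even moments.** By (2), $S=S_\zeta/\mathsf p_\lambda$, where $S_\zeta$ is the spectral density of $\zeta_k$ and $\mathsf p_\lambda=|\det(I-e^{i\theta}A)|^2$.

We compare with Algorithm 1 for the filter $T^\circ$, marking its quantities by a circle. By Lemma D.3(iii), $\|E^\circ\|=O(h^6)$. Hence $\|V-V^\circ\|=o(\varepsilon_\star)$, and (19) also holds for $S^\circ$. Directly,
$$
S_\zeta^\circ=T^\circ\big(2\gamma h^3+2\alpha h|1-ce^{i\theta}|^2\big),\qquad S^\circ/\delta^2\to2aT^\circ/\sigma.
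$$
Thus $\hat r^\circ\to2a(1-T^\circ)/\sigma=a/3+a\sigma/90$.

Consider the identity
$$
\frac{S_\zeta-S_\zeta^\circ}{h^4\delta^2}=-\frac{\mathsf p_\lambda}{h^4}(\hat r-\hat r^\circ)+\frac{\mathsf p_\lambda}{h^4}\,\frac{\hat V-\hat V^\circ}{\delta^2}.
$$
The first two expressions, and hence the third, are polynomials of bounded degree in $s=\sigma/h^2$. With $\alpha,\gamma$ at their limits,
$$
h^{-4}\mathsf p_\lambda\to\big(\lambda(1+\alpha\gamma)-s\big)^2+(\gamma+\alpha\lambda)^2s.
$$
Put $\eta=\varepsilon_\star/(h\delta^2)$. The last term of the identity is $o(\eta)$ on $[0,1]$, so all its coefficients are $o(\eta)$. The left side is therefore $o(\eta)$ at the complex zeros of $\mathsf p_\lambda$.

The left side does not depend on $\lambda$. The limiting zeros take infinitely many values as $\lambda$ varies, because their product is $\lambda^2(1+\alpha\gamma)^2$. Interpolation at finitely many of them shows that all coefficients of the left side are $o(\eta)$.

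Dividing by $h^{-4}\mathsf p_\lambda$ on $[0,1]$, we find that $\hat r-\hat r^\circ$ also has coefficients $o(\eta)$ as a polynomial in $s$. As a polynomial in $\sigma$, its constant coefficient is thus $o(\eta)$ and its linear coefficient is $o(\eta/h^2)$. We have $\eta=O(1)$ for $\ell>0$, and $\eta=O(h^2)$ for $0<\ell<\infty$. Since $\lim\hat r=N_0-N_2\sigma/2+O(\sigma^2)$, the stated values of $N_0$ and $N_2$ follow.

**The first moment.** Apply (18) with $\phi(s)=(s-v)^2/2$, and sum the terms $j\ge J$ by Lemma D.2. This gives
$$
\sum_{1\le j<J}R_j(V_j-v)+\tfrac12\mathcal G[(V-v)^2](J)=o(\varepsilon_\star).
$$
Divide by $\delta^4$ and pass to the limit, now writing $r_j$ for the limits. The polynomial part of Lemma D.2 gives
$$
2\sum_{j\ge1}(a+bj)r_j=\mathcal G[W^2](1)=\frac{a^2}6-\frac{b^2}{120}-\tau^2.
$$
The left side is $a(N_0-\tau)+bN_1$. Since $\tau(a-\tau)=a^2/4-b^2/144$, we obtain the remaining identity in (20).

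If $\ell=\infty$, then $a=1$ and $b=0$, and that identity reads $0=1/12$. This proves the case $\ell=\infty$.

### C.5 The Cubic Perturbation and the Case $0<\ell<\infty$

Now $a,b>0$, $\delta\asymp h$ and $\varepsilon_\star=h^5$. Define
$$
K_j=\sum_{i\ge1}R_iR_{i+|j|},\qquad U_j=\sum_{i\ge1}R_iV_{i+j},\qquad
Y=\sum_{j\in\mathbb Z}V_j^2K_j+4\sum_{j\ge1}R_jV_jU_j.
$$
From $\sum R_j=1/\lambda$, and from expanding (8) with $u'=q$, we have the exact identities
$$
\sum_{j\in\mathbb Z}K_j=\frac1{\lambda^2},\qquad U_0=-\frac{v'}2,\qquad\sum_{j\in\mathbb Z}V_jK_j+2\sum_{j\ge1}R_jU_j=\frac{v''}2.
$$
With $u'=q^2/2$, the expansion is
$$
q_0=X_0-\frac\epsilon2\sum_iR_iX_{-i}^2+\frac{\epsilon^2}2\sum_{i,j}R_iR_jX_{-i}X_{-i-j}^2+\cdots.
$$
By Wick's formula, the $\epsilon^2$ coefficient of $\operatorname{Var}q_0$ is $Y/2+vU_0/\lambda$. For the Gibbs law of $\lambda q^2/2+\epsilon q^3/6$, this coefficient is $\lambda^{-4}$. So C.1 gives $Y=\lambda^{-4}+o(h^5)$.

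We evaluate the following sum in two ways:
$$
\Omega=\sum_{j\ge1}\Big[(V_j-v)^2K_j+2R_j(V_j-v)(U_j-U_0)\Big].
$$

**First evaluation.** Expanding the products and using the exact identities gives
$$
2\Omega=Y-vv''+\frac{v^2}{\lambda^2}-4U_0\Big(U_0-\frac v\lambda\Big)=\lambda^{-4}+o(h^5).
$$
Since $2v^2U_0=\lambda^{-4}+o(h^5)$ as well, we get $\Omega-v^2U_0=o(h^5)$.

**Second evaluation.** The functions $K(t)=\sum_iR_iR(i+t)$ and $U(t)=\sum_iR_iV(i+t)$ are modes of norms $O(h)$ and $O(1)$. By C.2, $\|U'+K\|=o(h^6)$. Moreover, $U_j=U(j)$ for $j\ge J$, and $U_j=U(j)+O(h^4)$ for $0\le j<J$. For bounded $j\ge0$, it follows that
$$
K_j=K_0+O(h^2),\qquad U_j-U_0=-jK_0+O(h^2).
$$
Also $K_0=\sum R_i^2\asymp h$, by (6), $\sum R_i=1/\lambda$ and Cauchy–Schwarz.

Let $F=(V-v)^2(U-U_0)$, so that $F(\infty)=-v^2U_0$. For $j\ge J$, the summand of $\Omega$ equals $-F'(j)$, up to errors with total $o(h^5)$. Lemma D.2 and the short-lag asymptotics of C.3 give
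$$
\Omega-v^2U_0=\delta^4K_0\big(\Xi+o(1)\big),
$$
where
$$
\begin{aligned}
\Xi&=\sum_{1\le j<J}\Big[(W(j)+r_j)^2+2jW'(j)(W(j)+r_j)\Big]-\mathcal G[tW^2](J)\\
&=\sum_{j\ge1}r_j^2+\frac32bN_2+2aN_1-\tau(N_0-\tau)-\mathcal G[tW^2](1).
\end{aligned}
$$
Lemma D.2 gives $\mathcal G[tW^2](1)=-ab/30-a\tau/3+\tau^2/2$. Substituting (20), we obtain
$$
\Xi=\sum_{j\ge1}r_j^2+\frac{\tau^2}2+2aN_1
=\sum_{j\ge1}r_j^2+\frac{a^3}{6b}+\frac{a^2}8+\frac{ab}{90}+\frac{b^2}{288}>0.\tag{21}
$$
Since $\delta^4K_0\asymp h^5$, the two evaluations contradict each other. This completes the proof of Theorem 5.4. ∎

## D Auxiliary Lemmas and Their Proofs

### D.1 Contraction

**Lemma D.1.** *For small $h$, two solutions of (1) with the same noise approach each other by a factor $Ce^{-\kappa hk}$ in $k$ steps. For Algorithm 1,*
$$
W_2(\nu P_f^k,\nu'P_f^k)\le Ce^{-\kappa hk}W_2(\nu,\nu').
$$

*Proof.* We use the norm of LZT, whose square is $|\gamma q+p|^2+(1+\alpha\gamma)|p|^2$. One step multiplies the difference of the solutions by $I-h\mathcal A+O(h^2)$, where
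$$
\mathcal A=\begin{pmatrix}\alpha H&-I\\H&\gamma I\end{pmatrix}
$$
and $H$ is an average of Hessians. In the associated inner product, the quadratic form of $\mathcal A$ is
$$
\frac{1+\alpha\gamma}\gamma\Big[(\gamma q+p)^\top H(\gamma q+p)+p^\top(\gamma^2I-H)p\Big].
$$
This is uniformly positive definite, which proves the first statement. Starting in the remote past then gives the unique stationary solution, which has finite moments of all orders.

For the second statement, use the same new innovations in both chains. The stored innovations agree after $M$ steps, during which the distance grows by a bounded factor. ∎

### D.2 Gregory's Summation Formula

**Lemma D.2.** *If $F$ has a limit at infinity and $|F^{(7)}(t)|\le Ch^7e^{-\kappa ht}$, then*
$$
\sum_{j\ge J}F'(j)=F(\infty)-\mathcal GF(J)+O(h^6).
$$
*If $F$ is a polynomial of degree at most five, then $\sum_{1\le j<J}F'(j)=\mathcal GF(J)-\mathcal GF(1)$. For $n=0,\dots,5$, the values $\mathcal G[t^n](1)$ are $1,\frac12,\frac16,0,-\frac1{30},0$.*

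*Proof.* The operator $\Delta\mathcal G$ is the series of $\log(1+\Delta)$ truncated at degree six. It therefore equals differentiation on polynomials of degree at most six. Taylor's theorem gives
$$
\mathcal GF(j+1)-\mathcal GF(j)=F'(j)+O\Big(\sup_{[j,j+6]}|F^{(7)}|\Big).
$$
Sum over $j$. The six values follow from the definition. ∎

By (6), the first hypothesis holds for smooth functions of modes of bounded norm.

### D.3 Covariances of the Filtered Algorithm

**Lemma D.3.** *Consider the stationary version of Algorithm 1 for $f=\lambda q^2/2$, with an admissible filter.*

*(i) The variance of $q_0$ is given by (4).*

*(ii) Put $\tilde z=(q/\delta,y)$. For bounded $j\ge0$, the matrix $\operatorname{Cov}(\tilde z_j,\tilde z_0)-e_1e_1^\top/x$ is regular. For $j=0$, its $y$ block at $x=0$ is $\operatorname{Cov}\Gamma$.*

*(iii) For $j\ge M$, the vector $\mathsf V_j=\operatorname{Cov}(z_j,q_0)$ vanishes in the $\omega$ coordinates. Its other coordinates equal $\mathsf V(j)$, where $\mathsf V(t)=A^t\mathbf x$ with $|\mathbf x|\le C$, and*
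$$
\mathsf V'(j)=-\mathsf R_j+O(h^7e^{-\kappa hj}).
$$

*Proof.* For white noise, substitution in the Lyapunov equation shows that $(q,p)$ has stationary covariance
$$
\Sigma=\frac1{1-\vartheta x}\begin{pmatrix}\frac1\lambda&\frac h{1+c}\\[2pt]\frac h{1+c}&\frac{2-ax}{1+c}\end{pmatrix}.
$$
It satisfies $(I+A)\Sigma e_1=2e_1/\lambda$, and hence $(I-A^2)\Sigma e_1=2\mathsf R_1$. The covariance at lag $j\ge0$ is $A^j\Sigma$, so its position entry $V_j^{\rm w}$ obeys (4). By linearity, the filtered solution is the moving average of the white-noise solution. Its covariances are therefore the convolutions of these with $(T_n)$. This gives (i).

In the coordinates of (7), $\Sigma$ equals $e_1e_1^\top/x$ plus a regular matrix, and $\tilde A^je_1=e_1+O(x)$. Covariances with the stored innovations are polynomials in $x$ with bounded coefficients. At $x=0$, the white-noise momentum has covariance $2c^{|j|}/(1+c)$ at lag $j$. This covariance and its covariances with the innovations are those of the chain with $f=0$. This gives (ii).

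For $j\ge M$, the innovations stored in $z_j$ are independent of $q_0$, and we may take $\mathbf x=\sum_nT_nA^n\Sigma e_1$. Put $\Lambda=\log A=O(h)$. By (3), $\Lambda\sum_nT_nA^n=\sinh\Lambda+O(h^7)$. Therefore
$$
\Lambda\mathbf x=\tfrac12(A-A^{-1})\Sigma e_1+O(h^7)=-A^{-1}\mathsf R_1+O(h^7),
$$
which is (iii). ∎

### D.4 One Step Preserves Locality

**Lemma D.4.** *For every local polynomial $\rho$ there is a local polynomial $D$ such that, for $f\in\mathcal F$,*
$$
(\rho[f]\Pi_f)P_f-\rho[f]\Pi_f=(D[f]+\mathrm{Rem}_f)\,\Pi_f,\qquad|\mathrm{Rem}_f|\le C\delta^6(1+|z|)^Ce^{C\delta|z|^2}.
$$
*At a quadratic $f_0$, in a polynomial direction $u$, the first variations of the left side and of $D[f]\Pi_f$ agree in the sense of $\approx$.*

*Proof.* Let $(q',y')$ be the new state and $\omega^-$ the discarded innovation, and put $\mathbf y=(y',\omega^-)$. When $f=0$, the old $y$ and the new innovation correspond to $\mathbf y$ by a linear bijection. Write $y^0(\mathbf y)$ for this old $y$. Give $\mathbf y$ the Gaussian law obtained from $\Gamma\otimes N(0,I)$. Its $y'$ marginal is $\Gamma$.

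For general $f$, put $F(s)=f(q'+\delta s)-f(q')$. The old position is $q=q'+\delta s$, where
$$
s=a\nabla F(s)-\sqrt b\,p'-\sqrt{2a}\,\eta.
$$
Here $\eta$ is linear in $\mathbf y$, and the solution is unique because $\nabla^2F=O(\delta^2)$. The old $y$ is $y^0$ with $\sqrt b\,\nabla F(s)/c$ added to its momentum. By change of variables, the density of $(\rho\Pi_f)P_f$ relative to $\Pi_f$ is
$$
\mathbb E\Big[\rho(q,y)\,e^{-F(s)}\,\frac{\Gamma(y)}{\Gamma(y^0)}\,\det\big(I-a\nabla^2F(s)\big)^{-1}\ \Big|\ y'\Big],\tag{22}
$$
where $\Gamma$ also denotes its density.

Freeze $a,b,c$, the filter and the coefficients of $\rho$, and expand the integrand in $\delta$. It depends on $\delta$ and $f$ only through $F$, whose Taylor coefficients are $\delta^{|\beta|}\partial^\beta f(q')$. Its term of order $n\le5$ is therefore a polynomial of weight $n$ in these variables, with coefficients polynomial in $\mathbf y$. Gaussian conditional expectation turns these into polynomials in $y'$. Subtracting $\rho$ defines $D$.

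We have $|s|\le C(|\mathbf y|+\delta|q'|)$. Both $|F(s)|$ and $|\log(\Gamma(y)/\Gamma(y^0))|$ are at most $C\delta(|q'|^2+|\mathbf y|^2)$. The sixth derivative in $\delta$ involves at most eleven derivatives of $f$, so it is bounded by
$$
C(1+|q'|+|\mathbf y|)^Ce^{C\delta(|q'|^2+|\mathbf y|^2)}.
$$
Taking the conditional expectation proves the remainder bound.

For $f_0+\epsilon u$ with $u\in C_c^\infty$, differentiate (22) in $\epsilon$ before expanding in $\delta$. At $\epsilon=0$, the result is linear in $u$ and its derivatives. The same estimate bounds the differentiated remainder, with a constant depending only on a polynomial growth bound for the derivatives of $u$ up to order eleven. Cutting off a polynomial $u$ and using dominated convergence proves the last statement. ∎

### D.5 Gaussians and Their First Variations Detect Local Polynomials

**Lemma D.5.** *Let $D$ be a local polynomial and $\varepsilon=\varepsilon(h)>0$. Suppose that for each fixed $f_0=\frac12q^\top Hq$ with $mI\prec H\prec LI$, and for all fixed polynomials $u(q)$ and $\psi(z)$, both $\int\psi D[f]\,d\Pi_f$ and its first variation in direction $u$ are $O(\varepsilon)$ at $f_0$. Then $|D[f]|\le C\varepsilon(1+|z|)^C$ for all $f\in\mathcal F$.*

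*Proof.* Regard $D$ as a polynomial in $y$ and the unscaled derivatives $\partial^\beta f$. It lies in a fixed finite-dimensional space. Since $3+3>5$, every element of this space has the form
$$
D_0(y,\nabla f,\nabla^2f)+\sum_{|\beta|\ge3}D_\beta(y,\nabla f,\nabla^2f)\,\partial^\beta f.
$$
First replace $\Gamma$ by $N(0,I)$, and suppose that all the stated linear functionals vanish on an element. Then $D_0=0$, because the pairs $(Hq,H)$ fill an open set of vectors and symmetric matrices. Each $D_\beta$ then vanishes too, because the derivatives of $u$ at a point are arbitrary.

Finitely many of the functionals therefore define a norm on the space. Since $\Gamma\to N(0,I)$, the same functionals computed with $\Gamma$ define a uniformly equivalent norm for small $h$. Hence all coefficients of $D$ are $O(\varepsilon)$. The bound follows from $|\nabla f(q)|\le L|q|$ and the boundedness of the higher derivatives. ∎
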